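# A square-root iteration bound for horizontal linear complementarity problems without monotonicity

Claude

*Autonomous unpublished manuscript*

This study gives a full-step interior-point method for the horizontal linear complementarity problem (HLCP) with arbitrary matrices, in exact arithmetic and from a given strictly feasible point. Let $0<\gamma\le1$ and $0<\epsilon\le1$. From a feasible start $x=y=e$, the method needs $O(\gamma^{-2}\sqrt n\log\frac{2n}{\gamma\epsilon})$ iterations, each of which solves one linear system. It returns a feasible pair with $x^Ty\le\epsilon$, or a certified stationary point of $x^Ty$ with relative tolerance $\gamma$. Other starting points change only the argument of the logarithm. For $\gamma=1$, the second outcome is impossible on the class of Ye and Pardalos. This class contains all strictly feasible monotone problems, as well as problems that are not $P_0$ and have no central path. The bound $O(\sqrt n\log\frac n\epsilon)$ thus extends to the whole class, for which the earlier bounds known to us are at least linear in $n$.

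**KEYWORDS** linear complementarity, interior-point method, full step, nonmonotone HLCP, complexity

## Introduction

Soon after the work of Karmarkar (1984), Kojima et al. (1989) solved monotone linear complementarity problems with $O(\sqrt n)$ iterations per digit of accuracy. Darvay (2003) obtained further search directions by transforming the centering equation. Gong et al. (2023) applied the transformation $t-\sqrt t$ to the HLCP. Their Theorem 4.1 states the bound $O(\sqrt n\log\frac n\epsilon)$ for monotone problems started at $x=y=e$. This order remains the benchmark for methods that solve one linear system per step (E.-Nagy et al., 2025). For linear programming, Jiang et al. (2026) use fewer outer iterations, but each solves a nonlinear equation.

Two lines of work go beyond monotonicity. In the first, Kojima et al. (1991) extended the square-root bound to $P_*(\kappa)$ matrices at the cost of a factor $1+\kappa$. Ma et al. (2026) reduced the dependence on $\kappa$ to a square root, and E.-Nagy and Végh (2026) studied how to reduce $\kappa$ itself. All these matrices are $P_0$, meaning that their principal minors are nonnegative.

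The second line is the closest to this study. Kojima et al. (1992) analyzed potential reduction through a condition number. Ye and Pardalos (1991) used it to identify a polynomially solvable class that is not contained in $P_0$. Ye (1993) used potential reduction to approximate stationary points of $x^Ty$ for arbitrary data. The iteration bounds of these analyses grow at least linearly with $n$.

We obtain the order $\sqrt n$ in this second setting. Theorem 4.1 assumes nothing about the matrices. Corollary 4.1 gives the conclusion of Gong et al. under a strictly weaker hypothesis and, to our knowledge, is the first square-root bound for the Ye–Pardalos class. We do not lower the order for monotone problems, and for $P_*(\kappa)$ problems with large $\kappa$ the specialized methods remain better.

The method combines a damped barrier step with the averaging of Frank and Wolfe (1956) and with accumulated gradients, as in Nesterov (2009). Its dual estimate is the classical one (Roos and Vial, 1992), and its starting phase is a form of target following (Jansen et al., 1996). The new part is the analysis, which bounds the length of the trajectory without a central path.

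## The HLCP and its assumptions

Let $M,N\in\mathbb R^{m\times n}$ and $q\in\mathbb R^m$. We do not require $m=n$. The HLCP asks for $x,y\in\mathbb R^n$ with

$$Ny-Mx=q,\qquad x,y\ge0,\qquad x^Ty=0. \tag{1}$$

Products, quotients, powers and maxima of vectors are componentwise. The vector of ones is $e$, and $\|\cdot\|$ is the Euclidean norm. For $z=(x,y)$, put

$$Jz=(y,x),\qquad f(z)=x^Ty,\qquad \phi(z)=-\sum_{j=1}^{2n}\log z_j ,$$

where $\phi$ is defined for $z>0$. Then $(Jz)^Tz=2f(z)$ and $f(z+d)=f(z)+(Jz)^Td+f(d)$.

Let $\mathcal V$ be the kernel of $(-M\;\;N)$, and write $a\equiv b$ when $a-b\in\mathcal V^\perp$. A point is *feasible* if it satisfies the first two conditions in (1), and *strictly feasible* if it is also positive.

### Interior point condition

A strictly feasible point $\hat z=(\hat x,\hat y)$ is given. We set

$$\mu_0=\max_i\hat x_i\hat y_i,\qquad \sigma=\mu_0/\min_i\hat x_i\hat y_i .$$

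For $\hat z=e$, both numbers equal 1.

### The gap property

Let $0<\gamma\le1$. A *$\gamma$-certificate* is a pair $(z,s)$ with $z$ strictly feasible and

$$s>0,\qquad s\equiv Jz,\qquad s^Tz<\gamma f(z). \tag{2}$$

The first two conditions imply, for every feasible $z'$,

$$(Jz)^T(z-z')=s^T(z-z')\le s^Tz. \tag{3}$$

So a certificate proves that $z$ is stationary with relative tolerance $\gamma$: the linearization of $f$ at $z$ exceeds $(1-\gamma)f(z)$ on the whole feasible set.

The HLCP has the *$\gamma$-gap property* if it has no $\gamma$-certificate. For $N=I$ and $\gamma=1$, this says that no strictly feasible pair admits a vector $\xi$ with

$$x-\xi>0,\qquad y+M^T\xi>0,\qquad x^Ty<q^T\xi.$$

This is the condition of Ye and Pardalos (1991). They also considered the monotone case and copositive cases of the next proposition.

Recall that a square pair $(M,N)$ is $P_*(\kappa)$ if $f(d)\ge-4\kappa\sum_{i\le n}\max\{d_id_{n+i},0\}$ for all $d\in\mathcal V$. Monotonicity is the case $\kappa=0$.

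**Proposition 2.1.** Assume the interior point condition.

(a) A square $P_*(\kappa)$ problem has the gap property with $\gamma=1/(1+4\kappa)$. In particular, a monotone problem has the 1-gap property.

(b) The 1-gap property holds if some solution $z^*$ satisfies $(x-x^*)^T(y-y^*)\ge0$ for all strictly feasible $(x,y)$.

*Proof.* Let $z$ be strictly feasible, and let $s>0$ satisfy $s\equiv Jz$.

(a) In a strictly feasible $P_*(\kappa)$ problem, every positive vector equals $x'y'$ for some strictly feasible $z'$ (Kojima et al., 1991; see Anitescu et al., 1997, for the passage to horizontal form). For $0<\delta<1$, choose $x'y'=(1-\delta)^2xy$ and put $d=z'-z$. The arithmetic–geometric mean inequality gives $d_id_{n+i}\le\delta^2x_iy_i$. By (3),

$$s^Tz\ge f(z)-f(z')+f(d)\ge\big(2\delta-(1+4\kappa)\delta^2\big)f(z).$$

Let $\delta$ tend to $1/(1+4\kappa)$.

(b) By (3), $s^Tz\ge(Jz)^T(z-z^*)=f(z)+f(z-z^*)\ge f(z)$. ∎

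The solution in (b) need not be known. Two families show that (b) goes beyond $P_*(\kappa)$.

1. Let $x^*$ solve a problem $y=M_0x+q$ with $M_0$ positive semidefinite. Replace $M_0$ by $M_0+C$, where $C$ is any entrywise nonnegative matrix whose rows and columns on the support of $x^*$ vanish. Then $x^*$ remains a solution, and (b) holds because $(x-x^*)^TC(x-x^*)=x^TCx\ge0$. If $x_i^*=x_j^*=0$ with $i\ne j$, a large value of $C_{ij}=C_{ji}$ creates a negative principal minor.
2. Suppose that, after some pairs $(x_i,y_i)$ are exchanged, the equations are equivalent to $y=\tilde Mx+\tilde q$ with $\tilde M$ copositive and $\tilde q\ge0$. Then (b) holds with $z^*=(0,\tilde q)$. One instance is $y_1=x_2+1$, $y_2=x_1$. It has no central point, since $x_1y_1>x_2y_2$ at every strictly feasible point.

## Search directions for HLCP

For $z,w>0$ and $b\in\mathbb R^{2n}$, let $u(z,w,b)$ denote the solution of

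$$zu\in\mathcal V,\qquad (wu+b)/z\equiv0. \tag{4}$$

It is the unique minimizer of $b^Tu+\frac12w^Tu^2$ subject to $zu\in\mathcal V$. It is computed from one consistent linear system with matrix $MD_1M^T+ND_2N^T$, where $D_1,D_2$ are positive diagonal matrices.

If $b'/z\equiv b/z$, the inner product of (4) with $zu$ and the Cauchy–Schwarz inequality give

$$w^Tu^2=-b'^Tu,\qquad \sqrt{w^Tu^2}\le\|b'/\sqrt w\|. \tag{5}$$

Fix

$$r=\gamma/32,\qquad \bar h=r/\sqrt n .$$

A *state* consists of a working point $z$, an averaged point $\bar z$, an accumulated gradient $g$, a correction vector $\rho$, and a parameter $\mu>0$. Put $c=(e-\rho)/z$. The state is *admissible* if $z$ and $\bar z$ are strictly feasible and

$$\rho\ge0,\qquad e^T\rho\le r^2,\qquad c\equiv g,\qquad (1-r)J\bar z\le\mu g\le(1+r)J\bar z. \tag{6}$$

For $0<h\le\bar h$, the search direction and its size are

$$v=\frac{(1+r)\,z(Jz)}{\mu},\qquad u=u\big(z,\;e+hv,\;h(v-e)-(1-h)\rho\big),\qquad \lambda=\sqrt{(e+hv)^Tu^2}. \tag{7}$$

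Note that $Jv=v$ and $\|u\|\le\lambda$. The weight $hv$ damps the coordinates with large products $x_iy_i$. The vector $\rho$ corrects the second-order error of the preceding step. The next state is

$$\begin{gathered}
z_+=z(e+u),\qquad \rho_+=u^2,\qquad \mu_+=\frac{\mu}{1+rh},\\
\bar z_+=\frac{(1-h)\bar z+(1+r)hz}{1+rh},\qquad g_+=(1-h)g+\frac{hv(e+u)}{z}.
\end{gathered} \tag{8}$$

## Interior-point algorithm for HLCP

1) Set $z=\hat z$, $\rho=0$ and $\tau=\mu_0/\sigma$. Write $\pi(\tau)=\max\{\hat z(J\hat z),\tau e\}$.

2) While $\tau<\mu_0$, put $\tau'=\min\{(1+\bar h/3)\tau,\mu_0\}$, compute
$$u=u\big(z,\;\pi(\tau'),\;\pi(\tau)(e-\rho)-\pi(\tau')\big),$$
and replace $(z,\rho,\tau)$ by $(z(e+u),u^2,\tau')$.

3) Set $\bar z=\hat z$, $\mu=\mu_0$ and $g=J\hat z/\mu_0$. Let $h$ be the largest of $\bar h,\bar h/2,\bar h/4,\dots$ with $h\|v-e\|\le r/2$.

4) If $f(\bar z)\le\epsilon$, return $\bar z$. Otherwise put $s=J\bar z+\frac{\mu}{1+r}(c-g)$. If $s^T\bar z<\gamma f(\bar z)$, return $(\bar z,s)$.

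5) Compute (7) and apply (8). If $\lambda>r/8$, call the step *long* and set $h_+=h/8$. Otherwise call it *short* and set $h_+=\min\{2h,\bar h\}$. Go to step 4.

An iteration is one pass of the loop in step 2 or one execution of step 5. No step is rejected, and there is no line search.

## Convergence analyses

We track four quantities:

$$F=\frac{f(\bar z)}\mu,\qquad E=\sum_{i=1}^nv_i,\qquad P=\sum_{i=1}^n(v_i-1-\log v_i)\ge0,\qquad U=g^Tz+\phi(z)-r\,e^T\rho .$$

The index $k$ refers to the state after $k$ executions of step 5. The estimates for $F$ and $U$ will bound $\sum h_k$. The estimate for $P$ will control $\sum\lambda_k^2/h_k$. Together they limit the number of steps.

**Lemma 4.1.** Step 2 takes $O(1+r^{-1}\sqrt n\log\sigma)$ iterations. The state formed in step 3 is admissible, and

$$F_0\le n,\quad E_0\le5n^2\sigma^2,\quad U_0\ge\phi(\hat z)-2n\log(2\sigma)-1,\quad h_0\ge\frac r{48n^2\sigma^2},\quad\lambda_0\le r .$$

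*Proof.* The count follows from the update of $\tau$. Write $\pi=\pi(\tau)$ and $\pi'=\pi(\tau')$. We claim that step 2 preserves strict feasibility and the relations

$$\pi(e-\rho)/z\equiv J\hat z,\qquad\rho\ge0,\qquad\pi^T\rho\le r^2\tau .$$

They hold initially. Since $0\le\pi'-\pi\le(\bar h\tau/3)e$ and $\pi'\ge\tau'e$, (5) gives

$$\|u\|\le\sqrt{\pi'^Tu^2/\tau'}\le\frac{\|\pi'-\pi\|+\|\pi\rho\|}{\tau}\le\frac{\sqrt2\,r}3+r^2\le r.$$

Thus $z(e+u)$ is strictly feasible, and the bound on $\rho$ is preserved. By (4),

$$\frac{\pi'(e-u^2)}{z(e+u)}=\frac{\pi'(e-u)}z\equiv\frac{\pi(e-\rho)}z,$$

which proves the claim. At the end of the loop $\pi=\mu_0e$, so (6) holds. Clearly $F_0\le n$.

For this state, $c\equiv g$ gives $g^Tz=g^T\hat z+c^T(z-\hat z)\le4n$. Since $g\hat z\ge e/\sigma$, the vector $\xi=z/\hat z$ satisfies $e^T\xi\le4n\sigma$. Hence

$$f(z)\le\mu_0(e^T\xi/2)^2\le4n^2\sigma^2\mu_0,\qquad \phi(z)\ge\phi(\hat z)-2n\log(2\sigma).$$

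These inequalities bound $E_0$ and $U_0$. The bound on $h_0$ follows from $\|v-e\|\le2E_0+2n\le12n^2\sigma^2$. Finally, (5) gives $\lambda_0\le r/2+r^2\le r$. ∎

**Lemma 4.2.** Let the state be admissible.

(a) A pair $(\bar z,s)$ returned in step 4 is a $\gamma$-certificate. If the algorithm does not stop there, then

$$g^Tz\le2n+(1+r)(2-\gamma)F. \tag{9}$$

(b) If $\lambda\le r$, the next state is admissible.

*Proof.* (a) By (6), $s\equiv J\bar z$ and $s\ge\mu c/(1+r)>0$. This proves the first assertion. Since $(c-g)^T\bar z=(c-g)^Tz$ and $c^Tz\le2n$,

$$\frac{1+r}\mu\,s^T\bar z\le2(1+r)F+2n-g^Tz .$$

If the algorithm continues, the left side is at least $(1+r)\gamma F$, and (9) follows.

(b) We have $zu\in\mathcal V$ and $\|u\|\le r$. So $z_+$ is strictly feasible and $e^T\rho_+\le r^2$. The point $\bar z_+$ is a convex combination of strictly feasible points. Put

$$p=(e+hv)u+h(v-e)-(1-h)\rho, \tag{10}$$

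so that $p/z\equiv0$. Since $c_+=(e-u)/z$, substitution gives

$$c_+-g_+=(1-h)(c-g)-p/z\equiv0.$$

Finally, $J\bar z_+/\mu_+=(1-h)J\bar z/\mu+hv/z$. Comparing this with $g_+$ and using $|u_j|\le r$ proves the last condition in (6). ∎

**Lemma 4.3.** Every state reached in step 4 is admissible and has $\lambda\le r$.

*Proof.* By Lemmas 4.1 and 4.2, it suffices to show that $\lambda\le r$ implies $\lambda_+\le r$. Write $\|b\|_*=\|b/\sqrt{e+hv}\|$. From (8),

$$v_+=(1+rh)\tilde v,\qquad\text{where }\ \tilde v=v(e+u)(e+Ju).$$

With $p$ as in (10), define

$$b=h(\tilde v-e)-(e+u)p=(e+u)\big[hv(Ju)-(e+hv)u+(1-h)\rho\big]+hu .$$

Here $\|(e+hv)u\|_*=\lambda$. Also $\|hv(Ju)\|_*^2\le hv^Tu^2\le\lambda^2$, because $Jv=v$. Using $\|\rho\|\le r^2$ and $h\le r$, we get

$$\|b\|_*\le(1+r)(2\lambda+r^2)+r\lambda\le2\lambda+4r^2+r^3\le3r.$$

Put $b'=(1+rh)b+rh^2e$. Since $rh\le r^2$ and $\|rh^2e\|\le\sqrt2\,r^3$,

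$$\|b'\|_*\le2\lambda+5r^2.$$

Moreover, $h(v_+-e)-b'=(1+rh)(e+u)p$. Therefore $h(v_+-e)/z_+\equiv b'/z_+$.

Let $\alpha=h_+/h$. Then $e+h_+v_+\ge\min\{1,\alpha\}(1-r)^2(e+hv)$. Apply (5) to the next system, with the vector $\alpha b'-(1-h_+)u^2$. This gives

$$\lambda_+\le\frac{\max\{\alpha,\sqrt\alpha\}}{1-r}\,(2\lambda+5r^2)+r^2 .$$

Recall that $r\le1/32$. After a long step, $\alpha=1/8$ and $\lambda\le r$, so $\lambda_+<0.83r$. After a short step, $\alpha\le2$ and $\lambda\le r/8$, so $\lambda_+<0.88r$. ∎

**Lemma 4.4.** Each execution of step 5 satisfies

$$F_+\le(1-16rh)F+3nh+2rhE. \tag{11}$$

*Proof.* Expand $f(\bar z_+)$ and drop the factor $1/(1+rh)$:

$$F_+\le(1-h)^2F+(1-h)h(1+r)\frac{(J\bar z)^Tz}\mu+(1+r)h^2E .$$

We have $(1+r)^2/(1-r)\le1+4r$ and $\gamma=32r$. So (6) and (9) give

$$(1+r)\frac{(J\bar z)^Tz}\mu\le\frac{1+r}{1-r}\,g^Tz\le3n+(2-16r)F. \tag{12}$$

The resulting coefficient of $F$ is $(1-h)(1+h-16rh)\le1-16rh$. Also $(1+r)h^2\le2rh$. ∎

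**Lemma 4.5.** Every admissible state satisfies

$$g^Tz+\phi(z)\le3F+2n+\phi(\bar z). \tag{13}$$

Each execution of step 5 satisfies $\phi(\bar z_+)\le\phi(\bar z)+4nh$ and

$$U_+-U\ge h(E-3n-2F). \tag{14}$$

*Proof.* By (6),

$$g^Tz=g^T\bar z+c^Tz-c^T\bar z\le3F+2n-c^T\bar z.$$

Since $\log\xi\le\xi/2$ for $\xi>0$ and $cz\ge e/2$, we have $\phi(z)-\phi(\bar z)\le c^T\bar z$. Adding these inequalities gives (13).

The bound on $\phi(\bar z_+)$ follows from $\bar z_+\ge\frac{1-h}{1+rh}\bar z\ge\exp(-2h)\bar z$.

Next, $g^T(z_+-z)=c^T(zu)=(e-\rho)^Tu$. Because $|u_j|\le r$, we have $u_j-\log(1+u_j)\ge u_j^2/3$. Hence

$$g^T(z_+-z)+\phi(z_+)-\phi(z)\ge\tfrac13\|u\|^2-\rho^Tu\ge r\,e^T\rho_+-r\,e^T\rho .$$

Using $g>0$, we conclude that

$$U_+-U\ge(g_+-g)^Tz_+=hv^T(e+u)^2-hg^Tz_+\ge2(1-r)^2hE-(1+r)h\,g^Tz .$$

Now $2(1-r)^2\ge1$, and (12) gives $(1+r)g^Tz\le3n+2F$. ∎

**Lemma 4.6.** Each execution of step 5 satisfies

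$$P_+\le P-\frac{\lambda^2}{2h}+\frac{\|\rho\|^2}h+2rhE. \tag{15}$$

*Proof.* Let $\tilde P$ be the value of $P$ at $\tilde v=v(e+u)(e+Ju)$. The inequalities $u_iu_{n+i}\le\frac12(u_i^2+u_{n+i}^2)$ and $-\log(1+u_j)\le-u_j+u_j^2$ give

$$\tilde P-P\le(v-e)^Tu+\tfrac12v^Tu^2+\|u\|^2 .$$

By (5), $h(v-e)^Tu=-\lambda^2+(1-h)\rho^Tu$. Also $hv^Tu^2=\lambda^2-\|u\|^2$. Since $h\le1/4$,

$$h(\tilde P-P)\le-\tfrac12\lambda^2-\tfrac14\|u\|^2+\|\rho\|\,\|u\|\le-\tfrac12\lambda^2+\|\rho\|^2 .$$

Finally, $v_+=(1+rh)\tilde v$ gives $P_+-\tilde P\le rh(1+r)^2E\le2rhE$. ∎

For the next two lemmas, suppose that step 5 has been executed $T$ times, and put

$$t=\sum_{k<T}h_k,\qquad S=\sum_{k<T}h_kE_k,\qquad\Theta=1+t+\log(2\sigma).$$

**Lemma 4.7.** We have $rS\le n\Theta$. For $0\le k\le T$,

$$F_k\le5n\Theta,\qquad P_k\le E_k+19n\Theta .$$

*Proof.* Summing (11) gives, for $k\le T$,

$$F_k+16r\sum_{l<k}h_lF_l\le3n\Theta+2rS. \tag{16}$$

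Sum (14), bound $U_T$ by (13), and bound $U_0$ by Lemma 4.1. Since $\phi(\bar z)\le\phi(\hat z)+4nt$ in each of the states $0,\dots,T$,

$$S\le3F_T+2\sum_{l<T}h_lF_l+7n\Theta\le\frac{3n\Theta+2rS}{8r}+7n\Theta .$$

The second inequality uses (16) and $1/(8r)\ge3$. Thus $\frac34rS\le(\frac38+\frac7{32})n\Theta$, so $rS\le n\Theta$. Now (16) gives $F_k\le5n\Theta$.

In state $k$, we have $P_k-E_k\le-n+\phi(z)+n\log\mu_0$. Apply (13) with $g^Tz\ge0$, and use $\phi(\hat z)+n\log\mu_0\le n\log\sigma$. This yields

$$P_k-E_k\le3F_k+n+4nt+n\log\sigma\le19n\Theta. \qquad∎$$

**Lemma 4.8.** With an absolute implied constant,

$$T=O\Big(r^{-1}\sqrt n\,\Theta+r^{-3/2}\sqrt{n\,\Theta\log(2n\sigma)}+\log(2n\sigma)\Big).$$

*Proof.* Put $a_k=\lambda_k^2/h_k$ and $R_k=\sum_{k\le l<T}a_l$. In state $l\ge1$,

$$\|\rho\|^2/h_l\le8r^2a_{l-1}\le a_{l-1}/4.$$

In every state, $\|\rho\|^2\le r^4$. Sum (15) from $k$ to $T-1$, and use $P_T\ge0$ and Lemma 4.7:

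$$R_k\le4\big(E_k+21n\Theta+r^4/h_k\big). \tag{17}$$

If step $k$ is long, then $r^4/h_k\le64r^2a_k\le R_k/16$. In that case (17) gives

$$R_k\le6E_k+126n\Theta. \tag{18}$$

Put $\Lambda=252n\Theta$. We count four kinds of steps.

*Long steps with $R_k\le\Lambda$.* Each has $a_k\ge r^2/(64\bar h)=r\sqrt n/64$. The sum of these $a_k$ is at most the value of $R_k$ at the first such step. So there are at most $64\Lambda/(r\sqrt n)$ of them.

*Long steps with $R_k>\Lambda$.* Let $H$ be their index set, and assume it is nonempty. By (18), $R_k\le12E_k$ on $H$. By (17) and Lemma 4.1, $R_0\le n\sigma^2\Lambda$. For each $k\in H$ except the last, $a_k/R_k\le\log(R_k/R_{k+1})$. For the last, $a_k/R_k\le1$. Since $R_k$ is nonincreasing,

$$\sum_{k\in H}\frac{a_k}{R_k}\le1+\log(n\sigma^2).$$

The Cauchy–Schwarz inequality and Lemma 4.7 now give

$$\frac r8|H|\le\sum_{k\in H}\sqrt{h_kR_k}\sqrt{\frac{a_k}{R_k}}\le\sqrt{\frac{12n\Theta}r\big(1+\log(n\sigma^2)\big)} .$$

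*Short steps with $h_k=\bar h$.* There are at most $t/\bar h\le\sqrt n\,\Theta/r$ of them.

*Short steps with $h_k<\bar h$.* Every $h_k$ has the form $2^{-j}\bar h$, so each such step doubles $h$. Only long steps decrease $h$, each by the factor 8. The number of these short steps is therefore at most $\log_2(\bar h/h_0)$ plus three times the number of long steps. By Lemma 4.1, $\log_2(\bar h/h_0)=O(\log(2n\sigma))$.

Adding the four counts proves the lemma. ∎

**Theorem 4.1.** Let $M,N\in\mathbb R^{m\times n}$ and $q\in\mathbb R^m$ be arbitrary, and let $\hat z$ be strictly feasible. Let $0<\gamma\le1$ and $0<\epsilon\le\mu_0$. In exact arithmetic, the algorithm stops after

$$O\!\left(\frac{\sqrt n}{\gamma^2}\,\log\frac{2n\sigma\mu_0}{\gamma\epsilon}\right)$$

iterations, each of which solves one system (4). It returns a strictly feasible pair with $x^Ty\le\epsilon$ or a $\gamma$-certificate. The implied constant is absolute.

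*Proof.* Let $L$ denote the logarithm in the bound. Then $L\ge\log(2n\sigma)$. Suppose that the algorithm does not stop in state $T$. Since $\mu_T\le\mu_0\exp(-rt/2)$, Lemma 4.7 gives

$$\epsilon<\mu_TF_T\le5n\Theta\mu_0\exp(-rt/2).$$

Also $\Theta\le2\sigma(1+t)\le(8\sigma/r)\exp(rt/4)$. Therefore

$$\exp(rt/4)\le\frac{40n\sigma\mu_0}{r\epsilon},$$

so $\Theta=O(L/r)$. Lemma 4.8 yields $T=O(r^{-2}\sqrt n\,L)$. By Lemma 4.1, step 2 fits within the same bound. Lemmas 4.2 and 4.3 show that the output is valid. ∎

**Corollary 4.1.** Suppose that the HLCP has the 1-gap property, that $x=y=e$ is feasible, and that $0<\epsilon\le1$. With $\gamma=1$, the algorithm finds a feasible pair with $x^Ty\le\epsilon$ in $O(\sqrt n\log\frac{2n}\epsilon)$ iterations. From any other strictly feasible start, with $0<\epsilon\le\mu_0$, the bound is $O(\sqrt n\log\frac{2n\sigma\mu_0}\epsilon)$.

*Proof.* No 1-certificate exists, so the first outcome of Theorem 4.1 occurs. ∎

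By Proposition 2.1, the corollary contains the monotone bound of Gong et al. (2023). It also covers every strictly feasible problem that is monotone relative to a single unknown solution, including the two families given after that proposition.

## Conclusion and future works

Given a strictly feasible point, the order $\sqrt n$ requires neither monotonicity, the $P_0$ property, nor a central path. It holds on the whole Ye–Pardalos class. For arbitrary data and a fixed relative tolerance, the same order suffices to reach an $\epsilon$-solution or a certified approximate stationary point. The constants were chosen to keep the proofs short and have not been tuned.

Two questions remain. The first is whether the factor $\gamma^{-2}$ can be reduced. Through Proposition 2.1(a), it gives a factor $(1+\kappa)^2$ for $P_*(\kappa)$ problems, which is weaker than the specialized bounds. The second is whether the analysis extends to symmetric cones.
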